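# Near-Optimal Average Sensitivity of Coresets for Euclidean $k$-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Yoshida and Ito make clustering algorithms stable against the deletion of a random point by running them on a stable coreset. Their construction draws $m$ samples and has average sensitivity $O(m/(\epsilon n))$, whereas their lower bound is $\Omega(k/n)$. We determine how stable a coreset can be when running time is unrestricted. Let $m(\eta)$ be the optimal worst-case size of an $\eta$-coreset. For Euclidean $(k,\ell)$-clustering with fixed $\ell$, in every dimension, and for $\epsilon\le c/\log(k/\epsilon)$, the optimal average sensitivity of an $\epsilon$-coreset is

$$\frac1n\sup_{\epsilon\le\eta\le1/2}\frac{\eta}{\epsilon}\,m(\eta),$$

up to factors polylogarithmic in $k/\epsilon$ in the value and in the accuracy. For $k$-means in high dimension this is $\tilde\Theta(\min\{k^{3/2}\epsilon^{-2},k\epsilon^{-4}\}/n)$. The lower bound uses inputs with repeated points, and it holds for every summary that approximates all costs, whatever its size or form. Both bounds extend to arbitrary sums of nonnegative costs, with an additional $\log^2n$ factor in the upper bound.

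## 1 Introduction

In Euclidean $(k,\ell)$-clustering, the input is a multiset $X$ of $n$ points in $\mathbb R^d$. A choice of centers $q=(q_1,\dots,q_k)$ has cost

$$c_X(q)=\sum_{x\in X}\min_{a}\|x-q_a\|^\ell .$$

The cases $\ell=1$ and $\ell=2$ are $k$-median and $k$-means. Throughout, $\ell\ge1$ is a constant.

Data are often incomplete, and we would like an algorithm's output to be unaffected by a missing point. The *average sensitivity* [23, 24] of a randomized algorithm $A$ on $X$ is

$$\frac1n\sum_{x\in X}d_{TV}\bigl(A(X),A(X-x)\bigr),$$

where $X-x$ is obtained by deleting one copy of $x$.

Yoshida and Ito [24] showed that any $\alpha$-approximation algorithm can be turned into a $(1+\epsilon)\alpha$-approximation algorithm with average sensitivity $\tilde O(dk^2/(\epsilon^3n))$. The stability comes from the first step, which builds an $\epsilon$-coreset: a weighted subset that preserves every cost up to a factor $1\pm\epsilon$. This step takes $m=\tilde O(dk^2/\epsilon^2)$ samples and perturbs their weights, and its average sensitivity is $O(m/(\epsilon n))$ [24, Lemma 3.5].

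This bound raises two questions. First, must we pay for the size of a coreset? A summary made of synthetic points or noisy statistics need not contain any input point, so it might be far more stable. Second, must we pay the additional factor $1/\epsilon$?

### 1.1 Our contributions

Let $m(\eta)$ be the optimal worst-case size of an $\eta$-coreset for the given $k,\ell,d$, and define

$$M(\epsilon):=\sup_{\epsilon\le\eta\le1/2}\frac{\eta}{\epsilon}\,m(\eta).$$

Let $s^*(\epsilon)$ be the infimum of all $s$ such that some algorithm outputs an $\epsilon$-coreset with probability at least $2/3$ and has average sensitivity at most $s/n$ on every $n$-point input, for all $n$. In this paper an algorithm is any randomized map, and **we make no claim about running time**.

**Theorem 1.1.** There is a constant $C=C(\ell)$ such that, for all $k,d\ge1$ and $\epsilon\in(0,1/2]$,

$$\frac1{120}\,M\Bigl(C\epsilon\log\frac k\epsilon\Bigr)\le s^*(\epsilon)\le C\,M\Bigl(\frac{\epsilon}{C\log(1/\epsilon)}\Bigr)\log^3\frac k\epsilon .$$

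The lower bound assumes $C\epsilon\log(k/\epsilon)\le1/2$. It also holds for algorithms that output an arbitrary function that, with probability at least $2/3$, approximates all costs within $1\pm\epsilon$.

Thus, up to logarithmic factors, every summary pays for the coreset size. The additional factor $1/\epsilon$ is paid in full only on the size needed at *constant* accuracy. Combining the theorem with bounds on $m$ gives explicit rates.

**Corollary 1.2.** Let $\epsilon\in(0,1/2]$. The following hold up to factors polylogarithmic in $k/\epsilon$.

1. If $d$ is sufficiently large in terms of $k$, $\ell$ and $\epsilon$, then
$$s^*(\epsilon)=\tilde\Theta\bigl(\min\{k^{(2\ell+2)/(\ell+2)}\epsilon^{-2},\ k\epsilon^{-\ell-2}\}\bigr).$$
The upper bound holds for every $d$.
2. For $k$-median on the line, $s^*(\epsilon)=\tilde\Theta(k/\epsilon)$.
3. For $k$-means in $\mathbb R^d$, $s^*(\epsilon)=\tilde\Omega(k\min\{\sqrt d/\epsilon,\epsilon^{-2}\})$. This is tight for $k=1$.

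In item 1 the additional factor $1/\epsilon$ disappears. In item 3 with $k=1$ and fixed $d$ it is necessary, since exact coresets of size $d+2$ exist.

Running an $\alpha$-approximation algorithm for weighted inputs on our coreset gives a transformation as in [24], with the average sensitivity in item 1. Our lower bound concerns the summary. It does not apply to algorithms that output only $k$ centers.

The two main arguments use no geometry, so we prove them for arbitrary nonnegative costs in Sections 3 and 4. Section 5 specializes them to clustering.

### 1.2 Related work

**Average sensitivity.** The notion is due to Varma and Yoshida [23]. Yoshida and Ito [24, Theorem A.1] proved that clustering with a finite approximation ratio requires average sensitivity $\Omega(k/n)$. Dong and Yoshida [8] extended the $O(m/(\epsilon n))$ bound to other losses and gave a dimension-free bound for clustering with larger powers of $k$ and $1/\epsilon$. Sakaue and Yoshida [21] use the same perturbed coresets. Fleming and Yoshida [10] proved sensitivity lower bounds for constraint satisfaction and graph problems. We know of no earlier general lower bound on the average sensitivity of cost summaries in terms of coreset size. The rate $\min\{\sqrt d/\epsilon,\epsilon^{-2}\}$ appears as an upper bound for stable mean computation in [22].

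**Coreset size.** The optimal size in high dimension was determined up to logarithmic factors in [7, 14, 12]. For low dimensions, see [11, 13].

**Techniques.** Our lower bound combines partial coloring [3] with a leave-one-out bound on mutual information [20]. Discrepancy also underlies lower bounds for differential privacy [19].

Our upper bound borrows three ideas from differential privacy: the exponential mechanism over small summaries [17, 5], scores that measure distance to a consistent input [2], and decomposition into scales [4]. Fitzsimons [9] recently removed an analogous factor $1/\epsilon$ from private query release. That setting has additive error and a finite universe, whereas here one deletion can change a cost by an unbounded factor. Our analysis passes through Lipschitz continuity in the weights, a notion studied for graph algorithms in [15].

## 2 Preliminaries

A *cost family* is a function $f:U\times Q\to\mathbb R_{\ge0}$ that is not identically zero. Inputs are finite multisets $X$ of points of $U$, whose copies we treat as distinct elements. For $w\in\mathbb R_{\ge0}^X$, let $c_w(q)=\sum_xw(x)f(x,q)$. We write $c_X$ when all weights are one, and $w^{-x}$ for the restriction of $w$ to $X-x$. Inequalities between functions or vectors are pointwise.

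An *$\eta$-coreset* of $w$ is a vector $v\ge0$ with $\operatorname{supp}v\subseteq\operatorname{supp}w$ and $|c_v-c_w|\le\eta c_w$. Its size is $|\operatorname{supp}v|$. Let $m(\eta)$ be the least positive integer such that every weighted input has an $\eta$-coreset of at most that size. We assume that $m(\eta)$ is finite for all $\eta>0$, and define $M$ as above. Both $m$ and $M$ are nonincreasing.

An *$\epsilon$-sketching algorithm* outputs a function $g:Q\to\mathbb R$ such that $|g-c_X|\le\epsilon c_X$ with probability at least $2/3$. A coreset algorithm yields a sketching algorithm with no larger average sensitivity.

We use randomly shifted rounding. For $u$ uniform in $[0,1)$ and $a>0$, let $\lceil a\rceil_u$ be the least number of the form $2^{i+u}$, $i\in\mathbb Z$, that is at least $a$. Let $\lceil0\rceil_u=0$.

**Lemma 2.1.** If $a=\sum_ia_i$ with $a_i\ge0$, then $\sum_i\Pr[\lceil a-a_i\rceil_u\ne\lceil a\rceil_u]\le2$.

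**Proof.** The case $a=0$ is trivial. Otherwise the $i$-th probability is at most $\min\{1,\log_2\frac a{a-a_i}\}\le2a_i/a$. $\square$

## 3 Lower bounds

This section proves that a stable sketch forces small coresets to exist.

**Theorem 3.1.** Fix a cost family, and suppose that $\epsilon_+:=100\epsilon\log_2(2m(\epsilon))\le1/2$. If an $\epsilon$-sketching algorithm has average sensitivity at most $s/n$ on all $n$-point multisets, for all sufficiently large $n$, then

$$s\ge M(\epsilon_+)/120.$$

The idea is to hide a random bit in the multiplicity of each point. A stable sketch reveals little about these bits, so two distant bit vectors share an accurate sketch. Their difference tells us how to discard a constant fraction of the points.

We present the input to the algorithm in uniformly random order. By convexity of $d_{TV}$, the sensitivity bound is preserved. The output distribution $P_v$ now depends only on the vector $v$ of multiplicities. With $t_x(v):=d_{TV}(P_v,P_{v-e_x})$, all sufficiently large inputs satisfy

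$$\sum_xv_x\,t_x(v)\le s.\tag{1}$$

**Lemma 3.2.** We have $s\ge1/(12\epsilon)$.

**Proof.** Take $x,q$ with $f(x,q)>0$. Let $a$ be a large integer and $b=\lceil3\epsilon a\rceil\le4\epsilon a$. No function is accurate both for $a$ copies of $x$ and for $a+b$ copies, because $(1-\epsilon)(1+3\epsilon)>1+\epsilon$. The two output distributions are therefore at distance at least $1/3$. By (1) and the triangle inequality, their distance is at most $bs/a\le4\epsilon s$. $\square$

**Lemma 3.3.** Let $\tau\in[\epsilon,1]$, and let $w$ be a positive weight vector on a set $T$ of $t>120\tau s$ distinct points. Then there is $w'\in\mathbb R_{\ge0}^T$ with at most $7t/8$ nonzero entries and $|c_{w'}-c_w|\le(8\epsilon/\tau)c_w$.

**Proof.** Let $b_x=\lceil Rw(x)\rceil$ and $a_x=\lceil b_x/\tau\rceil$. We take $R$ so large that $w\le b/R\le(1+\epsilon)w$ and (1) applies to all inputs below. Independently for each $x$, choose $z_x\in\{0,1\}$ and $u_x\in\{0,\dots,b_x-1\}$ uniformly, and set

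$$v_x=a_x+u_x+b_xz_x .$$

Then $v_x$ is uniform on $2b_x$ consecutive integers, and $b_x/\tau\le v_x\le3b_x/\tau$.

Let $\Delta_x$ be the distance between the output distributions for $z_x=0$ and $z_x=1$, with all other variables fixed. Summing over the possible values of $v_x$, the triangle inequality gives

$$\Delta_x\le2b_x\,\mathbb E_{v_x}[t_x(v)]\le2\tau\,\mathbb E_{v_x}[v_xt_x(v)].$$

Hence $\mathbb E\sum_x\Delta_x\le2\tau s$ by (1). Fix $u$ such that $\mathbb E_z\sum_x\Delta_x\le2\tau s$, and write $v=v(z)$.

Let $g$ be the output on $v(z)$, and let

$$V=\{z'\in\{0,1\}^T:|g-c_{v(z')}|\le\epsilon c_{v(z')}\}.$$

The mutual information, in bits, between a uniform bit and an observation is at most the total variation distance between the two conditional distributions. Since the bits of $z$ are independent and $V$ is a function of $g$,

$$I(z;V)=\sum_xI(z_x;V\mid z_{<x})\le\sum_xI(z_x;V\mid z_{-x})\le2\tau s.$$

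Suppose that $V$ never contains two vectors at Hamming distance at least $t/4$. Then $|V|\le2^{0.82t}$ by the volume bound for Hamming balls. As $z\in V$ with probability at least $2/3$,

$$H(z\mid V)\le1+\tfrac23\cdot0.82t+\tfrac13t=1+0.88t.$$

Lemma 3.2 gives $1\le12\tau s$, so $0.12t\le2\tau s+1\le14\tau s$. This contradicts $t>120\tau s$.

Thus some $z',z''$ at distance at least $t/4$ share an accurate function, and

$$|c_{v(z')}-c_{v(z'')}|\le\epsilon\bigl(c_{v(z')}+c_{v(z'')}\bigr)\le(6\epsilon/\tau)\,c_b .$$

Choose $\chi=\pm(z'-z'')$ so that at least $t/8$ entries equal $-1$, and put $w'(x)=(1+\chi_x)b_x/R$. Then $w'\ge0$ has at most $7t/8$ nonzero entries, and

$$|c_{w'}-c_w|\le\frac{6\epsilon}\tau(1+\epsilon)c_w+\epsilon c_w\le\frac{8\epsilon}\tau c_w.\qquad\square$$

**Proof of Theorem 3.1.** Let $\eta\in[\epsilon_+,1/2]$ and $\tau=\epsilon_+/\eta\in[\epsilon,1]$. Given any weighted input, take an $\epsilon$-coreset of size at most $m(\epsilon)$ and merge equal points. Then apply Lemma 3.3 until at most $120\tau s$ points remain.

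Since $120\tau s\ge10$, there are at most $\log_{8/7}m(\epsilon)\le5.2\log_2m(\epsilon)$ applications. The relative errors of all steps sum to at most

$$E:=42(\epsilon/\tau)\log_2(2m(\epsilon))\le\eta/2.$$

The final cost function therefore lies between $1-E\ge1-\eta$ and $e^E\le1+\eta$ times the original one. Hence $m(\eta)\le120\tau s$, that is, $s\ge(\eta/\epsilon_+)m(\eta)/120$. Taking the supremum over $\eta$ proves the theorem. $\square$

## 4 Stable coreset construction

We now show that whenever small coresets exist, they can be chosen stably.

**Theorem 4.1.** Fix a cost family and $\epsilon\in(0,1/2]$. Let $J=\lceil\log_2(8/\epsilon)\rceil$ and $\epsilon_-=\epsilon/(64J)$. There is an algorithm that always outputs an $\epsilon$-coreset of size at most $2J\,m(\epsilon_-)$ and has average sensitivity

$$O\left(\frac{M(\epsilon_-)\log(1/\epsilon)\log^2(n/\epsilon)}n\right).$$

The coreset is built in $J$ rounds. Before round $j$, only about a $2^{-j}$ fraction of each weight remains to be represented, so a coreset of accuracy about $2^j\epsilon$ suffices for that round. However, the remainder is $2^j$ times as sensitive to relative changes in the weights. Round $j$ therefore costs about $2^jm(2^j\epsilon)\le M(\epsilon)$.

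### 4.1 Algorithm

Given a real number $N\ge\max\{|X|,1\}$, define

$$\gamma=\frac\epsilon{8J},\qquad K=\frac N\gamma,\qquad L=14\ln K,\qquad\omega=\frac1{1+e^L}.$$

Note that $K\ge\max\{64,J,N\}$. For $j=1,\dots,J$, define

$$\rho_j=2^{-j},\qquad\eta_j=2^{j-4}\gamma,\qquad m_j=\min\{m(\eta_j),\lfloor N\rfloor\},\qquad\lambda_j=20m_j\ln K.$$

We have $\eta_j=2^{j-1}\epsilon_-\in[\epsilon_-,1/2]$, and so

$$m_j/\rho_j\le2M(\epsilon_-).\tag{2}$$

Let $G$ be the set of multiples of $\gamma\omega/16$ in $(0,16N/\gamma]$. Let $H_j(X)$ be the set of vectors in $(G\cup\{0\})^X$ with at most $m_j$ nonzero entries. Since $|G|\le512K^{16}$,

$$|H_j(X)|\le(1+N|G|)^{m_j}\le e^{\lambda_j}/2.\tag{3}$$

For nonnegative functions or vectors, let $d_\times(a,b)=\inf\{t\ge0:e^{-t}a\le b\le e^ta\}$. This is a metric that may take the value $\infty$. For $w\in[\omega,1]^X$, put $w_j=e^{-\rho_j}w$. The *score* of $y\in\mathbb R_{\ge0}^X$ in round $j$ is

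$$D_j(y;w)=\min\left\{1,\ \inf_{\nu\in\mathbb R_{>0}^X}\max\left\{\frac{2\,d_\times(\nu,w_j)}{\rho_j},\ \frac{d_\times(c_\nu,c_y)}\gamma-(2j-1)\right\}\right\}.$$

The score lies in $[0,1]$. If it is less than one, then some *witness* $\nu$ satisfies

$$e^{-3\rho_j/2}w\le\nu\le e^{-\rho_j/2}w\qquad\text{and}\qquad d_\times(c_\nu,c_y)\le2j\gamma.\tag{4}$$

> **Refine$(X,w)$.** Set $y_0=0$. For $j=1,\dots,J$, sample $h_j\in H_j(X)$ with probability proportional to
> $$\psi_j(h)=e^{-\lambda_jD_j(y_{j-1}+h;\,w)}-e^{-\lambda_j},$$
> and set $y_j=y_{j-1}+h_j$. Return $y_J$.
>
> **StableCoreset$(X)$.** If $X$ is empty, return the empty coreset. Otherwise set $N=\lceil n\rceil_u$ for a uniform $u\in[0,1)$. Sample $\theta$ uniformly from $[-L,L]^X$, and set $w(x)=1/(1+e^{-\theta_x})$. Return the sum of independent runs of Refine$(X,w)$ and Refine$(X,\mathbf 1-w)$.

The random split gives each call independent random weights. It introduces no error, because the two weights of every point sum to one.

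### 4.2 Approximation guarantee

**Lemma 4.2.** Let $w\in[\omega,1]^X$. In every round of Refine$(X,w)$, some $h\in H_j(X)$ has $D_j(y_{j-1}+h;w)=0$. Consequently $\sum_h\psi_j(h)\ge1/2$, and the procedure is well defined. Its output is an $\epsilon$-coreset of $w$.

**Proof.** We use induction on $j$. For $j=1$, let $\nu=0$. For $j\ge2$, the vector $y_{j-1}$ was chosen with positive probability, so its score in round $j-1$ is less than one. Let $\nu$ be its witness. In both cases $r:=w_j-\nu$ satisfies

$$0\le r\le2\rho_jw_j\le w_j,\qquad\text{and}\qquad d_\times(c_\nu,c_{y_{j-1}})\le2(j-1)\gamma.$$

We turn $r$ into a member of $H_j(X)$ in three steps. Each changes the cost function by at most $(\gamma/8)c_{w_j}$.

1. Set to zero all entries $x$ such that $w(x)f(x,\cdot)\le\frac\gamma{8N}c_w$. The error bound holds because $r\le w_j$ and $|X|\le N$.
2. Take an $\eta_j$-coreset $h'$ of the result, of size at most $m_j$. The error is at most $2\rho_j\eta_jc_{w_j}=(\gamma/8)c_{w_j}$.
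3. Round every entry down to a multiple of $\gamma\omega/16$, obtaining $h$. The error is at most $(\gamma/16)c_w\le(\gamma/8)c_{w_j}$.

If $h'(x)>0$, then by step 1 there is $q$ with

$$h'(x)f(x,q)\le2c_w(q)<(16N/\gamma)\,w(x)f(x,q).$$

Hence $h'(x)\le16N/\gamma$, and $h\in H_j(X)$.

Now $|c_\nu+c_h-c_{w_j}|\le(\gamma/2)c_{w_j}$, so $d_\times(c_{\nu+h},c_{w_j})\le\gamma$. Adding $c_h$ to both arguments does not increase $d_\times$, so $d_\times(c_{\nu+h},c_{y_{j-1}+h})\le2(j-1)\gamma$. Therefore $d_\times(c_{w_j},c_{y_{j-1}+h})\le(2j-1)\gamma$, and using $w_j$ in the infimum gives score zero. By (3), $\psi_j(h)=1-e^{-\lambda_j}\ge1/2$.

Finally, (4) for $j=J$ gives $d_\times(c_{y_J},c_w)\le2J\gamma+3\rho_J/2\le\epsilon/2$. Thus $y_J$ is an $\epsilon$-coreset of $w$. $\square$

### 4.3 Average sensitivity

We delete a point in two stages: we first shrink its weight continuously, and then remove it. The parameter $N$ is fixed until the end of the proof of Theorem 4.1.

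The first lemma controls the shrinking of all points at once. Let $P_\theta$ be the distribution of $(h_1,\dots,h_J)$ in Refine$(X,w)$, where $w(x)=1/(1+e^{-\theta_x})$. Write $\partial_x=\partial/\partial\theta_x$.

**Lemma 4.3.** The map $\theta\mapsto P_\theta$ is Lipschitz, and almost everywhere on $[-L,L]^X$,

$$\frac12\sum_{x\in X}\|\partial_xP_\theta\|_1\le\Gamma:=\sum_{j=1}^J\frac{4\lambda_j}{\rho_j}.$$

**Proof.** The map $\theta\mapsto\ln w$ is $1$-Lipschitz in the maximum norm. Hence, for fixed $y$, the score $D_j(y;w)$ is $(2/\rho_j)$-Lipschitz in $\theta$ in that norm. By Rademacher's theorem and duality of norms, $\sum_x|\partial_xD_j|\le2/\rho_j$ almost everywhere.

Fix $h_1,\dots,h_{j-1}$. Let $W=\max\{1/2,\sum_h\psi_j(h)\}$ and $p_j(h)=\psi_j(h)/W$. By Lemma 4.2, $p_j$ is the conditional distribution of $h_j$ whenever the prefix has positive probability. Thus $P_\theta=\prod_jp_j$ everywhere, and this product is Lipschitz. By (3),

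$$\sum_he^{-\lambda_jD_j(y_{j-1}+h;\,w)}\le W+\tfrac12\le2W.\tag{5}$$

Since $|\partial_xW|\le\sum_h|\partial_x\psi_j(h)|$ almost everywhere,

$$\sum_x\sum_h|\partial_xp_j(h)|\le\frac2W\sum_h\sum_x|\partial_x\psi_j(h)|\le\frac2W\cdot\frac{2\lambda_j}{\rho_j}\cdot2W=\frac{8\lambda_j}{\rho_j}.$$

The claim follows from the product rule and $\sum_hp_j(h)\le1$. $\square$

Call $x$ *negligible* in $w$ if $w(x)f(x,\cdot)\le K^{-6}c_{w^{-x}}$.

**Lemma 4.4.** If $x$ is negligible in $w\in[\omega,1]^X$, then

$$d_{TV}\bigl(\mathrm{Refine}(X,w),\mathrm{Refine}(X-x,w^{-x})\bigr)\le\Pr[x\in\operatorname{supp}\mathrm{Refine}(X,w)]+\frac1N.$$

**Proof.** We first show that if $y(x)=0$, then the scores of $y$ in the two instances differ by at most $2K^{-6}/\gamma$. Take any $\nu$ for which the maximum in the definition of one score is less than one. Transfer it to the other instance by deleting its $x$-entry, or by adding the entry $w_j(x)$.

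The first term of the maximum does not increase. By the bounds on $\nu$ in (4), the cost of the entry in question is at most $e^{\rho_j}K^{-6}\le2K^{-6}$ times the cost of the other entries. So the second term increases by at most $2K^{-6}/\gamma$, as required.

Suppose that the two runs agree before round $j$. Let $\psi$ and $\psi'$ be their sampling weights on $X$ and $X-x$, and put $a_j=2\lambda_jK^{-6}/\gamma$. We have

$$\sum_j4a_j\le160JK^{-5}\ln K\le160K^{-3}\le1/K.$$

Applying (5) to the run on $X-x$ gives

$$\sum_{h\in H_j(X-x)}|\psi(h)-\psi'(h)|\le2(e^{a_j}-1)\sum_h\psi'(h)\le4a_j\sum_h\psi'(h).$$

Hence the first run's choice, conditioned on $h_j(x)=0$, is within distance $4a_j$ of the second run's choice.

Couple the runs optimally round by round. Given a common prefix, they separate in round $j$ with probability at most $\Pr[h_j(x)>0\mid\text{prefix}]+4a_j$. A common prefix does not use $x$. So the first terms, summed over rounds and prefixes, contribute at most the probability that the first run ever uses $x$. The second terms contribute at most $1/K\le1/N$. $\square$

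Some points are not negligible even at a very small weight. The next lemma will show that they are few. Call $x$ *dominant* in $w$ if $w(x)f(x,q_x)>4c_{w^{-x}}(q_x)$ for some $q_x\in Q$.

**Lemma 4.5.** Every weighted input has at most $m(1/2)$ dominant points.

**Proof.** Restrict $w$ to its dominant points, which remain dominant. Let $v$ be a $1/2$-coreset of the restriction. For each $x$, we have $v(x)f(x,q_x)\le\frac32\cdot\frac54\,w(x)f(x,q_x)$, and so $v\le2w$. If $v(x)=0$, then $c_v(q_x)\le2c_{w^{-x}}(q_x)<c_w(q_x)/2$, a contradiction. Thus $v$ uses every dominant point. $\square$

**Proof of Theorem 4.1.** By Lemma 4.2 and $c_w+c_{\mathbf1-w}=c_X$, the output is an $\epsilon$-coreset. Its size is at most $2\sum_jm_j\le2Jm(\epsilon_-)$.

For fixed $N$, we bound

$$\Sigma:=\sum_{x\in X}\mathbb E_\theta\,d_{TV}\bigl(\mathrm{Refine}(X,w),\mathrm{Refine}(X-x,w^{-x})\bigr).$$

For each $x$, obtain $w^x$ from $w$ by resampling $\theta_x$ uniformly from $[-L,-L/2]$. We apply the triangle inequality through Refine$(X,w^x)$.

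Integrating along the coordinate $\theta_x$ and using Lemma 4.3, we get

$$\sum_x\mathbb E\,d_{TV}\bigl(\mathrm{Refine}(X,w),\mathrm{Refine}(X,w^x)\bigr)\le\sum_x2L\cdot\mathbb E_\theta\,\tfrac12\|\partial_xP_\theta\|_1\le2L\Gamma.$$

By Lemma 4.4, the remaining distances sum to at most

$$\sum_x\Pr[x\in\operatorname{supp}\mathrm{Refine}(X,w^x)]+\sum_x\Pr[x\text{ is not negligible in }w^x]+1.$$

The vector $w^x$ is distributed as $w$ conditioned on an event of probability $1/4$. So the first sum is at most four times the expected output size of Refine$(X,w)$, which is at most $4\sum_jm_j$ in total.

For the second sum, note that $w^x(x)\le K^{-7}$. If $x$ is not negligible in $w^x$, then $f(x,q)>Kc_{w^{-x}}(q)$ for some $q$. This event does not depend on $\theta_x$, and together with $\theta_x\ge0$ it makes $x$ dominant in $w$. By Lemma 4.5, the second sum is at most $2m(1/2)$.

Combining these bounds with (2),

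$$\Sigma\le2L\Gamma+4\sum_jm_j+2m(1/2)+1=O\bigl(J\,M(\epsilon_-)\ln^2K\bigr).$$

The same bound holds for the second call, because $\mathbf1-w$ has the same distribution as $w$.

Finally, couple the runs of StableCoreset on $X$ and $X-x$ by sharing $u$ and, when the values of $N$ agree, the common coordinates of $\theta$. By Lemma 2.1, the probabilities that $N$ changes sum to at most $2$. Since $N<2n$, we have $\ln K=O(\log(n/\epsilon))$, and the theorem follows. $\square$

Theorem 4.1 also applies to weighted inputs, where a deletion removes a point together with its weight. Indeed, the family $f^+((x,a),q)=af(x,q)$ has the same function $m$ as $f$.

## 5 Euclidean $(k,\ell)$-clustering

In this section $f(x,q)=\min_a\|x-q_a\|^\ell$. We remove the factor $\log^2n$ by sampling first, and then derive the results in the introduction.

**Theorem 5.1.** For all $k,d\ge1$ and $\epsilon,\delta\in(0,1/2]$, there is an algorithm that outputs an $\epsilon$-coreset with probability at least $1-\delta$. Its output has size $O(m(\epsilon')\log(1/\epsilon))$, and its average sensitivity is

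$$O\left(\frac{M(\epsilon')\log(1/\epsilon)\log^2(k/(\epsilon\delta))}n\right),\qquad\text{where }\epsilon'=\Theta\left(\frac\epsilon{\log(1/\epsilon)}\right).$$

We use two published results.

* **$D^\ell$-sampling** [1], [24, Theorem 2.1]. This algorithm outputs a set $Z$ of at most $k$ centers with $\mathbb E\,c_X(Z)\le\alpha\min_qc_X(q)$, where $\alpha=O(\log2k)$. Its average sensitivity is $O(k/n)$.
* **Terminal embeddings** [18]. For $x_1,\dots,x_T\in\mathbb R^d$ and $\zeta\in(0,1)$, there is a map $\Psi:\mathbb R^d\to\mathbb R^{d'}$ with $d'=O(\zeta^{-2}\log2T)$ such that $\|x_i-y\|\le\|\Psi x_i-\Psi y\|\le(1+\zeta)\|x_i-y\|$ for all $i$ and all $y\in\mathbb R^d$.

The following lemma is a coarse dimension-free form of importance sampling [16, 6]. We include a proof for completeness.

**Lemma 5.2.** Let $S\ge1$, and let $\pi$ be a positive probability distribution on $X$ with $f(x,\cdot)\le S\pi(x)c_X$ for all $x$. Suppose that $T\ge T_0$ for a suitable $T_0=\operatorname{poly}(S,k,1/\epsilon,1/\delta)$. Then $T$ independent samples from $\pi$, each with weight $1/(T\pi(x))$, form an $\epsilon$-coreset with probability at least $1-\delta$.

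**Proof.** Centers with $c_X(q)=0$ cause no error. For the others, let $g_q(x)=f(x,q)/(\pi(x)c_X(q))\in[0,S]$. By symmetrization, the expected maximum relative error is at most

$$2\,\mathbb E\sup_q\Bigl|\frac1T\sum_i\sigma_ig_q(x_i)\Bigr|,$$

where the $\sigma_i$ are independent uniform signs.

Fix the sample, and take a terminal embedding with parameter $\zeta/(2\ell)$. Replace $f(x_i,q)$ by $f(\Psi x_i,\Psi q)$ in $g_q(x_i)$, and round the result down to a multiple of $\zeta S$. Each value changes by at most $2\zeta S$ and lies in $[0,2S]$.

The rounded vector is determined by the signs of

$$\|\Psi x_i-\Psi q_a\|^2-(b\zeta S\pi(x_i))^{2/\ell}\,c_X(q)^{2/\ell},$$

over $i\le T$, $a\le k$ and positive integers $b\le2/\zeta$. These expressions are affine in the $k(d'+1)+1$ real variables given by $\Psi q_a$, $\|\Psi q_a\|^2$ and $c_X(q)^{2/\ell}$. Hence there are $(2Tk/\zeta)^{O(kd')}$ rounded vectors.

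By Hoeffding's inequality and a union bound, the expected error is

$$O\left(\zeta S+\frac S\zeta\sqrt{\frac kT}\,\log\frac{2Tk}\zeta\right).$$

Take $\zeta$ to be a small multiple of $\epsilon\delta/S$ and $T_0$ to be a sufficiently large polynomial. Markov's inequality finishes the proof. $\square$

**Proof of Theorem 5.1.** Compute $Z$ by $D^\ell$-sampling. Assign each $x$ to a nearest center $z(x)$, breaking ties lexicographically. Let $n_z$ be the number of points assigned to $z$, let $\phi(x)=\|x-z(x)\|^\ell$, and let $\Phi=\sum_x\phi(x)$. With $u$ uniform in $[0,1)$ and $0/0=0$, set

$$p(x)=\frac{\phi(x)}{\lceil\Phi\rceil_u}+\frac1{\lceil n_{z(x)}\rceil_u}.$$

Then $P:=\sum_xp(x)\in[1/2,k+1]$.

Let $R$ be a sufficiently large polynomial in $k/(\epsilon\delta)$. Draw independent variables $a_x\sim\mathrm{Poisson}(Rp(x))$. Let $Y$ consist of the points with $a_x>0$, with weights $a_x/(Rp(x))$. We output the result of Theorem 4.1 on the weighted input $Y$ with accuracy $\epsilon/3$. The size bound is immediate.

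We first verify the approximation guarantee. With probability at least $1-\delta/3$, we have $\Phi\le\alpha'c_X(q)$ for all $q$, where $\alpha'=3\alpha/\delta$. The triangle inequality gives

$$f(x,q)\le2^\ell\bigl(\phi(x)+f(z(x),q)\bigr),\qquad n_zf(z,q)\le2^\ell\bigl(\Phi+c_X(q)\bigr).$$

It follows that $f(x,\cdot)\le4^{\ell+1}\alpha'p(x)c_X$.

The total $T=\sum_xa_x$ is Poisson with mean $RP$. By Chebyshev's inequality, $T\in(1\pm\epsilon/10)RP$ with probability at least $1-\delta/3$. Given $T$, the sample consists of $T$ independent draws from $\pi=p/P$, and its weights are $T/(RP)$ times those in Lemma 5.2. We apply that lemma with accuracy $\epsilon/10$, failure probability $\delta/3$ and $S=4^{\ell+1}\alpha'(k+1)$. Altogether, with probability at least $1-\delta$, the set $Y$ is an $\epsilon/3$-coreset, and the output is then an $\epsilon$-coreset.

We next bound the average sensitivity. Couple the center sets for $X$ and $X-x$ optimally, and share $u$. Summed over $x$, the probability that the centers differ is $O(k)$. For fixed $Z$, Lemma 2.1 bounds the summed probability that $\lceil\Phi\rceil_u$ or some $\lceil n_z\rceil_u$ changes by $2(k+1)$.

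If neither event occurs, the two runs use the same $p$ on $X-x$, and we share the Poisson variables. The second sample is then $Y-x$ if $x\in Y$, and $Y$ otherwise. By Theorem 4.1, the sum of the output distances is at most

$$O(k)+O\bigl(M(\epsilon')\log(1/\epsilon)\bigr)\cdot\mathbb E\ln^2(e+|Y|/\epsilon).$$

As $\mathbb E|Y|\le R(k+1)$, Jensen's inequality bounds the expectation by $O(\log^2(k/(\epsilon\delta)))$. Among $k+1$ distinct points every point is dominant, so $M(\epsilon')\ge m(1/2)\ge k+1$. This absorbs the term $O(k)$. $\square$

We now recall the known size bounds. Put

$$B(\eta)=\min\{k^{(2\ell+2)/(\ell+2)}\eta^{-2},\ k\eta^{-\ell-2}\}.$$

Then $m(\eta)=\tilde O(B(\eta))$ in every dimension [7, 14]. This bound does not depend on $n$, so it extends to weighted inputs by scaling, rounding and duplicating points. Conversely, $m(\eta)=\tilde\Omega(B(\eta))$ in sufficiently high dimension [12, Theorem 1.2].

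**Proof of Theorem 1.1.** We have $\log_2(2m(\epsilon))=O(\log(k/\epsilon))$. Apply Theorem 3.1 and Theorem 5.1 with $\delta=1/3$, and use the monotonicity of $M$. $\square$

**Proof of Corollary 1.2.** Suppose first that the condition for the lower bound in Theorem 1.1 fails. Then $1/\epsilon=O(\log2k)$, so all three lower bounds follow from $s^*(\epsilon)\ge k/3$.

To prove this inequality, use the instance of [24, Theorem A.1], which has $k$ distinct single points and $n-k$ copies of another point. For each single point $x$, place the centers at the other $k$ locations. The cost is positive on $X$ and zero on $X-x$. So each of these $k$ deletions moves the output distribution by at least $1/3$.

It remains to estimate $M$.

*Item 1.* The function $\eta B(\eta)$ is decreasing, so $M(\epsilon)=\tilde O(B(\epsilon))$. In high dimension, $M(\epsilon)\ge m(\epsilon)=\tilde\Omega(B(\epsilon))$.

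*Item 2.* Taking $\eta=1/2$ gives $M(\epsilon)\ge k/(2\epsilon)$. For the upper bound it suffices to show that $m(\eta)=O(k/\eta)$. We use the bucketing of [11], adapted so that the coreset consists of input points.

Merge equal points. We may assume that the optimal cost $\mathrm{OPT}$ is positive. From left to right, form maximal buckets whose $1$-median cost is at most $\eta\,\mathrm{OPT}/(4k)$. Group consecutive buckets into disjoint pairs. At most $k-1$ pairs meet more than one optimal cluster, and each other pair contributes more than $\eta\,\mathrm{OPT}/(4k)$ to the optimum. Thus there are $O(k/\eta)$ buckets.

By Carathéodory's theorem, three weighted points of each bucket preserve its weight, its mean and its total distance to its median. The function $f(\cdot,q)$ is $1$-Lipschitz and is affine on all but at most $2k$ buckets. Each exceptional bucket has error at most twice its $1$-median cost, so the total error is at most $\eta\,\mathrm{OPT}$.

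*Item 3.* Following [7, 13], take $k$ far-apart translates of the basis vectors $e_1,\dots,e_t$, where $t=\min\{d,\lfloor1/(4\eta^2)\rfloor\}$. Let $v_i\in\mathbb R^t$ be the weights of an $\eta$-coreset on the $i$-th translate.

For unit vectors $u_1,\dots,u_k\in\mathbb R^t$, place the $i$-th center at local position $u_i$ in one solution and at $-u_i$ in another. The two true costs sum to $4kt$. Subtracting the two coreset guarantees gives $|\sum_i\langle v_i-\mathbf1,u_i\rangle|\le\eta kt$, and hence $\sum_i\|v_i-\mathbf1\|\le\eta kt$.

The $i$-th translate omits at most $\sqrt t\,\|v_i-\mathbf1\|$ points. So at most $\eta kt^{3/2}\le kt/2$ points are omitted in total, and $m(\eta)\ge kt/2$. Choosing $\eta=\max\{\epsilon,1/(2\sqrt d)\}$ gives

$$M(\epsilon)=\Omega\bigl(k\min\{\sqrt d/\epsilon,\epsilon^{-2}\}\bigr).$$

For $k=1$, the costs depend only on the weighted sums of $1$, $x$ and $\|x\|^2$. Carathéodory's theorem and the bound $m(\eta)=\tilde O(B(\eta))$ give $m(\eta)\le\min\{d+2,\tilde O(\eta^{-2})\}$. This yields the matching upper bound on $M$. $\square$

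## 6 Conclusion

For Euclidean $(k,\ell)$-clustering, the optimal coreset sizes at accuracies between $\epsilon$ and $1/2$ determine the optimal average sensitivity of an $\epsilon$-coreset, up to logarithmic factors in the value and the accuracy. This settles, to that precision, how far the average sensitivity of the coreset step in [24] can be reduced when computation is free. We leave open whether the optimal bounds can be attained in polynomial time, and whether the logarithmic losses are necessary.
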